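\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\E{\mathbf{E}}
\def\pr{\mathbf{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\let\s=\sigma \let\vt=\vartheta \let\eps=\varepsilon \let\La=\Lambda
\let\ls=\leqslant \let\gs=\geqslant

\title{On the optimal rate of estimation of a Hurst index $H>1/2$\\
when the diffusion coefficient depends on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the Hurst index $H\in(1/2,1)$ from $n$ equidistant observations of
$\int\mu\,dt+\int\s\,dB^H$. The unknown coefficients are adapted, $\s$ is bounded away from zero and infinity, and their paths need only be measurable. Suppose that, in suitable moments, $\mu$ is bounded and both coefficients can be predicted a time $h$ ahead with error $O(h^\gamma)$, where $\gamma>1-H$. We prove that the minimax rate is $n^{-\min\{\gamma,\,1/2,\,2-2H\}+o(1)}$. The exponent $\gamma$ arises because an adapted diffusion coefficient can reproduce exactly the law of observations with another Hurst index. For coefficients that are $\gamma$-H\"older in the same moments, $1-H<\gamma<1/2$, we obtain the exact rates: $n^{-\gamma}$ for $H$ and $n^{-\gamma}\ln n$ for $\int\s^2dt$.
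\end{abstract}

\section{Introduction}

Kubilius and Melichov \cite{KMe} compared several estimators of the Hurst index and the diffusion coefficient for the fractional Gompertz equation
\[
dX_t=(\alpha X_t-\beta X_t\ln X_t)\,dt+\s X_t\,dB^H_t ,
\]
where $B^H$ is a fractional Brownian motion (fBm) with $H\in(1/2,1)$. They noted that similar statistics can be considered when the coefficients vary in time, as in the equation of Dung \cite{Du}. This raises the question of what must be assumed about a varying diffusion coefficient for $H$ to be estimated accurately. We study it for
\begin{equation}\label{model}
Z_t=Z_0+\int_0^t\mu_u\,du+\int_0^t\s_u\,dB^H_u,\qquad 0\ls t\ls1,
\end{equation}
observed at $t=k/n$, with unknown adapted $\mu$ and $\s$. The Gompertz equation corresponds to $Z=\ln X$ and $\mu_t=\alpha_t-\beta_tZ_t$.

The usual estimators treat $\s$ as constant over a few consecutive steps, and so they need regular paths. This applies to the results for autonomous equations in \cite{BL,KMi,KS} and to the increment ratios of \cite{BS}. For general integrands, the central limit theorems for quadratic variations in \cite{CNW} and \cite[Theorem 3.3]{HNZ} require a H\"older exponent above $1/2$. The theory for mixed models in \cite{CDM} also excludes rough volatility. For constant $\s$ the optimal rate is $n^{-1/2}$ \cite{BF}.

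We show that path regularity can be dispensed with. The rate is determined by how fast new information enters the coefficients, that is, by the size of $\s_t-\E(\s_t\mid\F_s)$ and its analogue for $\mu$. If this is of order $(t-s)^\gamma$ with $\gamma>1-H$, then, under the bounds stated in Section 2, the optimal exponent is
\[
\kappa=\kappa(H,\gamma)=\min\{\gamma,\ 1/2,\ 2-2H\}.
\]
In particular, a nearly parametric rate is possible for $H\ls3/4$ when the coefficients are Lipschitz in the state and merely measurable in time (Remark \ref{r:ex}). On the other hand, for general adapted integrands with H\"older exponent below $1/2$, no estimator has rate $n^{-1/2}$.

Several ideas come from earlier work. The integral in \eqref{model} is built from the mixed Wiener--Young integral of Hairer and Li \cite{HL}. Measuring regularity by prediction errors is familiar from regularization by noise \cite{Ge}. Our lower bound steers a pathwise integral to a prescribed value, in the spirit of Mishura, Shevchenko and Valkeila \cite{MSV}. The upper bound uses polynomial approximation with unbiased estimates of powers \cite{LNS,CL}, and successive bias corrections of higher order \cite{RLTV}. The difficulty here is that there are no independent replicates from which to form such corrections. The resulting estimator is of theoretical interest, and we report no simulations.

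Section 2 states the results and Section 3 collects the tools. Section 4 constructs a function of the increments whose mean is almost free of $\s$. Section 5 proves the main theorems. The Appendix proves a non-random cancellation theorem used in Section 4.

\section{Estimators}

Let $\mathbb W$ be a two-sided Wiener process with respect to a filtration $(\F_t)_{t\in\R}$, which may be larger than its own, and let
\[
B^H_t=c_H\int\big[(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big]\,d\mathbb W_u
\]
be a standard fBm. Write $\E_s=\E(\,\cdot\mid\F_s)$ and $\|\cdot\|_p$ for the norm of $L^p(\pr)$. Let $\gamma>1-H$ and $K\gs2$. The class $\mathcal P(H,\gamma,K)$ consists of all models \eqref{model} with progressively measurable coefficients such that, for $0\ls s<t\ls1$,
\begin{equation}\label{class}
K^{-1}\ls\s_t\ls K,\qquad \|\mu_t\|_6\ls K,\qquad
\|\s_t-\E_s\s_t\|_8+\|\mu_t-\E_s\mu_t\|_6\ls K(t-s)^\gamma .
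\end{equation}
The integral is defined in subsection \ref{s:int}. The H\"older subclass $\mathcal C(H,\gamma,K)$ is obtained by strengthening the last condition to
\[
\|\s_t-\s_s\|_8+\|\mu_t-\mu_s\|_6\ls \tfrac12K(t-s)^\gamma .
\]
On this subclass the integral is the pathwise Riemann--Stieltjes integral.

\subsection{Hurst index estimators}

\begin{thm}\label{t:main}
Let $\mathbb H=[H_-,H_+]\subset(1/2,1)$, $\gamma>1-H_-$ and $K\gs2$.

\noindent{\rm(a)} For every $\eta>0$ there are estimators $\widehat H_n$, whose construction uses $\mathbb H,K,\eta$ but not $\gamma$, such that
\[
\sup_{H\in\mathbb H}\ \sup_{\mathcal P(H,\gamma,K)}
\pr\big(|\widehat H_n-H|>n^{-\kappa(H,\gamma)+\eta}\big)\longrightarrow0 .
\]
{\rm(b)} For every $H\in\mathbb H$ there is $c>0$ such that, with $\delta_n=cn^{-\kappa(H,\gamma)}$ and $n$ large, every estimator $\widetilde H_n$ satisfies
\[
\max_{H'\in\{H,\,H+\delta_n\}}\ \sup_{\mathcal P(H',\gamma,K)}
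\pr\big(|\widetilde H_n-H'|\gs\delta_n/2\big)\gs1/3 .
\]
\end{thm}

\begin{rem}\label{r:ex}
Let $f(t,z)$ be measurable in $t$, uniformly Lipschitz in $z$, and bounded away from $0$ and $\infty$. If $G$ is adapted and $\|G_t-G_s\|_8\ls C|t-s|^\gamma$, then $\s_t=f(t,G_t)$ satisfies \eqref{class} for some $K$. Thus $G$ may be a fractional process of index $\gamma>1-H$ correlated with $B^H$. It may also be the solution $Z$ itself, provided that $Z$ satisfies this bound with $\gamma=1/2$. The Gompertz drift with bounded measurable non-random $\alpha_t,\beta_t$ is covered too, since \eqref{Lp} and \eqref{sew} below give $\|Z_t-Z_s\|_6\ls C|t-s|^H$. Part (b) concerns the whole class, not each such submodel.
\end{rem}

The exponent $\gamma$ in part (b) comes from the following exact identity.

\begin{thm}\label{t:imit}
Let $1/2<H<1$ and $1-H<\gamma<H$. There are $\delta_0>0$ and constants $C_p$ with the following property. For all $n$ and $|\delta|\ls\delta_0$ there is an adapted process $\s$ with $\gamma$-H\"older paths such that
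\[
\Big(\int_0^{k/n}\s_u\,dB^H_u\Big)_{k\ls n}\ \overset{d}{=}\ \big(n^{\delta}B^{H+\delta}_{k/n}\big)_{k\ls n}
\]
and, for every $p\gs1$,
\[
\|\s_t-\s_s\|_p\ls C_p|\delta|\,n^\gamma|t-s|^\gamma,\qquad
\big\|\sup\nolimits_t|\s_t-1|\big\|_p\ls C_p|\delta|\,n^{1/p}.
\]
\end{thm}

\subsection{Diffusion coefficient estimators}

Let $V_n=\sum_{k=1}^{n-1}(Z_{(k+1)/n}-2Z_{k/n}+Z_{(k-1)/n})^2$. For even $n$ put
\[
\widehat H^{(1)}_n=\frac12-\frac1{2\ln2}\ln\frac{V_n}{V_{n/2}},\qquad
\widehat\s^{\,2}_n=\frac{n^{2\widehat H^{(1)}_n-1}}{4-2^{2\widehat H^{(1)}_n}}\,V_n .
\]
These are two of the estimators compared in \cite{KMe}, written for $Z=\ln X$.

\begin{thm}\label{t:holder}
Let $1-H<\gamma<1/2$ and $K\gs2$. Uniformly over $\mathcal C(H,\gamma,K)$, and locally uniformly in $H$,
\[
\widehat H^{(1)}_n-H=O_{\pr}(n^{-\gamma}),\qquad
\widehat\s^{\,2}_n-\int_0^1\s_t^2\,dt=O_{\pr}(n^{-\gamma}\ln n).
\]
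Both rates are optimal, even if $\mu=0$. More precisely, Theorem \ref{t:main}{\rm(b)} holds for the classes $\mathcal C$ with $\delta_n=cn^{-\gamma}$. It also holds there for estimators of $\int_0^1\s_t^2dt$, with the threshold $\delta_n/2$ replaced by $(\delta_n/2)\ln n$.
\end{thm}

The upper bounds in Theorem \ref{t:holder} follow from standard arguments. The new assertion is that they cannot be improved.

\section{Preliminaries}

Throughout, $\theta=2-2H\in(0,1)$ and $R_\theta(u)=|u|^{-\theta}$. The letter $\vt$ denotes a trial value of $\theta$. Both range over a compact interval $\Theta\subset(0,1)$.

\subsection{Several results on fBm}

The noise $\xi=(H(2H-1))^{-1/2}\dot B^H$ has covariance $R_\theta(u-v)$. We write its multiple Wiener integrals as $\int\nu(u):\!\xi(u_1)\cdots\xi(u_l)\!:du$. We use the product and diagram formulas, and the inequality $\|F\|_p\ls p^{k/2}\|F\|_2$ for Gaussian polynomials $F$ of degree $k$ and $p\gs2$ (see \cite{Ja}).

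The sequence $\zeta_k=B^H_{k+1}-B^H_k$ has spectral density
$f_H(\lambda)=C_H(1-\cos\lambda)\sum_{j}|\lambda+2\pi j|^{-2H-1}$. Hence, locally uniformly in $H$,
\begin{equation}\label{spec}
f_H(\lambda)\asymp|\lambda|^{1-2H},\qquad \partial_H\ln f_H(\lambda)=-2\ln|\lambda|+O(1),\qquad |\lambda|\ls\pi .
\end{equation}
The laws of $(\zeta_0,\dots,\zeta_{n-1})$ are locally asymptotically normal in $H$ at rate $n^{-1/2}$ \cite{CGLL,BF}. In particular, for small $c$ and large $n$, the laws with indices $H$ and $H+cn^{-1/2}$ are at total variation distance at most $1/4$.

\subsection{The integral}\label{s:int}

For $t\gs s$ we have $B^H_t-B^H_s=\int_s^t\phi_s(u)\,du+\widetilde B^s_t$, where
\[
\phi_s(u)=c_H'\int_{-\infty}^s(u-v)^{H-3/2}d\mathbb W_v,\qquad \|\phi_s(u)\|_2=C(u-s)^{-\theta/2},
\]
and $\widetilde B^s$ is independent of $\F_s$. Let $f$ be a bounded $\F_s$-measurable random function supported in $[a,a']$, $a\gs s$. As in \cite{HL}, put $\int f\,dB^H=\int f\phi_s\,du+\int f\,d\widetilde B^s$, where the last term is a Wiener integral. By the stochastic Fubini theorem this does not depend on the choice of $s$. Given $\F_s$, it is Gaussian with mean $\int f\phi_s$ and variance
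\begin{equation}\label{cond}
\iint f(u)f(v)\big[H(2H-1)R_\theta(u-v)-\E\phi_s(u)\phi_s(v)\big]\,du\,dv .
\end{equation}
The bracket lies between $0$ and $R_\theta(u-v)$. Minkowski's and H\"older's inequalities give
\begin{equation}\label{Lp}
\Big\|\int f\,dB^H\Big\|_6\ls C(a'-a)^H\sup_u\|f(u)\|_8 .
\end{equation}

Put $A_{s,t}=\int_s^t\E_s\s_u\,dB^H_u$. By \eqref{class} and \eqref{Lp},
$\|A_{s,t}-A_{s,v}-A_{v,t}\|_6\ls C(t-s)^{H+\gamma}$ for $s<v<t$. Since $H+\gamma>1$, the sewing lemma \cite{FP} shows that the sums $\sum A_{t_i,t_{i+1}}$ converge in $L^6$ as the mesh tends to zero. Their limit defines $\int\s\,dB^H$, and
\begin{equation}\label{sew}
\Big\|\int_s^t\s_u\,dB^H_u-A_{s,t}\Big\|_6\ls C(t-s)^{H+\gamma}.
\end{equation}
For non-random $\s$ this is the Wiener integral. In the class $\mathcal C$ we may replace $A_{s,t}$ by $\s_s(B^H_t-B^H_s)$, so it is the Riemann--Stieltjes integral.

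\subsection{Local fields}\label{s:fields}

A \emph{perturbation of order $m$} is a family $s$ of bounded measurable functions $s[b](t)$, symmetric in $b=(b_1,\dots,b_p)\in\{0,\dots,m\}^p$, where $p\ls m$ is odd. We give $s[b]$ the \emph{weight} $p+1$. Consider the formal field
\[
\Xi_t=\xi(t)+S_t,\qquad
S_t=\sum_p\frac1{p!}\sum_b s[b](t):\!\xi^{(b_1)}(t)\cdots\xi^{(b_p)}(t)\!: .
\]
For distinct points, $\E_\theta\,\Xi_{t_1}\cdots\Xi_{t_p}$ is defined by the diagram formula. A line joining $\xi^{(a)}(x)$ and $\xi^{(b)}(y)$ contributes $\partial_x^a\partial_y^bR_\theta(x-y)$, and no line joins a point to itself. For any field $U$ put
\[
[U_{t_1}\cdots U_{t_p}]=\sum_\pi\prod_{\{i,j\}\in\pi}\big(-R_\vt(t_i-t_j)\big)\prod_{i\text{ unpaired}}U_{t_i},
\]
where $\pi$ runs over the partial pairings of $\{1,\dots,p\}$.

Let $P$ be a large parameter. A family of smooth kernels $k(t_1,\dots,t_p)$, indexed by $P$ and $\vt$, is \emph{admissible} if, for some $C$, it is supported in $\{|t_i|\ls C,\ |t_i-t_j|\gs P^{-C}\text{ for }i\ne j\}$ and satisfies $|\partial^\nu k|\ls C_\nu P^{C(1+|\nu|)}$ for every $\nu$. A functional of $s$ is \emph{negligible} if it is $O(P^{-M})$ for every $M$, uniformly in $\|s\|_\infty\ls1$ and $\vt\in\Theta$.

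\begin{thm}\label{t:cancel}
For every $m\gs1$ and every even $r$ there are admissible kernels $W_2,W_4,\dots,W_r$ with $\iint W_2(x,y)\,\partial_\vt R_\vt(x-y)\,dx\,dy=1$ and the following property. Put
\[
\Phi(\theta,s)=\sum_{p}\int W_p(t)\,\E_\theta[\Xi_{t_1}\cdots\Xi_{t_p}]\,dt .
\]
On perturbations of order $m$, the part $\Phi_p(s)$ of $\Phi(\vt,s)$ of total weight $p$ is negligible for every $p\ls r$.
\end{thm}

The proof is in the Appendix.

\section{Properties of the increments}

For $g:\R^L\to\R$ and a non-random function $\s$ on $[0,L]$, denote
\[
\mathcal M_g(\s)=\E g(Y),\qquad Y_k=\int_k^{k+1}\s\,dB^H,\quad 0\ls k<L .
\]

\subsection{Non-random diffusion coefficient}

\begin{prop}\label{p:g}
Fix $K'\gs2$ and $N\gs1$. For every sufficiently large integer $\La$ and every $\vt\in\Theta$ there are $L\ls\La^3$ and an even function $g=g_{\vt,\La}$ on $\R^L$ with the following properties. The function and its partial derivatives up to order four are bounded by $\La^{11}$. For all $\theta\in\Theta$ with $|\theta-\vt|\ls1/\La$ and all measurable $\s$ with values in $[1/K',K']$,
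\[
|\mathcal M_g(\s)-(\theta-\vt)|\ls\tfrac18|\theta-\vt|+\La^{-N}.
\]
\end{prop}

We first rescale time, so that the observation cells have length $\La^{-2}$, and group the cells into blocks $I$ of length $h=1/\La$. By self-similarity, the variables $y_k=\La^{\vt-2}Y_k$ have the joint law of the integrals of $\s\xi$ over the cells, for a new function $\s$ with values in $[1/K_1,K_1]$. In this subsection $K_1,C,c$ depend only on $K'$ and $\Theta$, and $c\ls\frac14\min\Theta$. Note that $h^{\pm(\theta-\vt)}$ is bounded.

The next lemma divides out the unknown size of $\s$ on a block.

\begin{lem}\label{l:U}
For every $q\gs1$ there is an odd polynomial $U_I$ of degree $2q+1$ in the variables $y_k$ of the block $I$, with coefficients not depending on $\s$ or $\theta$, such that
\[
U_I=\sum_{l\ \rm odd}\int_{I^l}\nu_{I,l}(u):\!\xi(u_1)\cdots\xi(u_l)\!:du,
\]
\[
|\nu_{I,l}|\ls \frac{C^qh^{\theta(l-1)/2-l}}{\sqrt{l!}},\qquad
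\Big|\int\nu_{I,1}-1\Big|\ls Ce^{-cq}+C^qh^c .
\]
\end{lem}

\begin{proof}
For odd $k$ let $G_k^\theta(u_1,\dots,u_k)$ be the sum of $\prod R_\theta(u_i-u_j)$ over the $k!!$ ways of pairing all indices but one. Let $\bar G_k$ be the average of $G^\vt_k$ over products of cells. On $I^k$ we have $\bar G_k\gs k!!\,h^{-\vt(k-1)/2}$. Put
\[
U_{I,k}=h^{-k}\sum_{j_1,\dots,j_k}\frac{y_{j_1}\cdots y_{j_k}}{\bar G_k(j_1,\dots,j_k)},
\]
where each index runs over the cells of $I$. By the product formula, the kernel of order $l$ of $U_{I,k}$ is a sum of $\binom kl(k-l-1)!!$ contractions. Each is at most $C^kh^{-k}h^{(2-\theta)(k-l)/2}/\min\bar G_k$. Since $k!!/(k-l-1)!!\gs\sqrt{l!}$, this kernel is at most $C^kh^{\theta(l-1)/2-l}/\sqrt{l!}$.

The integral of the first kernel is $h^{-k}\int_{I^k}(G_k^\theta/\bar G_k)\prod\s(u_i)\,du$. Let $\bar R_\vt$ be the cell average of $R_\vt$. The mean of $|R_\theta-\bar R_\vt|$ over $I^2$ is at most $Ch^{-\theta}(\La^{\theta-1}+\La^{-1}\ln\La)$. The factors of a pairing involve disjoint variables, so the integral equals $\bar\s^k+O(C^kh^c)$, where $\bar\s$ is the mean of $\s$ over $I$.

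Finally, the odd polynomial
\[
\sum_kc_kx^k=\frac{x}{K_1}\sum_{i=0}^q\binom{2i}{i}4^{-i}\Big(1-\frac{x^2}{K_1^2}\Big)^i
\]
is within $Ce^{-cq}$ of $1$ on $[1/K_1,K_1]$, and $\sum|c_k|\ls C^q$. Take $U_I=\sum c_kU_{I,k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:g}]
Put $U_t=U_I$ for $t\in I$ and, with the kernels of Theorem \ref{t:cancel},
\[
T=\sum_p\int W_p(t)\,[U_{t_1}\cdots U_{t_p}]\,dt .
\]
This is an even polynomial in $L=O(\La^2)$ consecutive increments. Constants $C_*$ may depend on $r$ and $m$.

\emph{1. Choice of parameters.} Let $q=\lceil c_1\ln\La/\ln r\rceil$. We take $c_1$, independent of $r$, so small that $C^qr^{4q+2}\ls h^{-c/2}$ for large $\La$ and for all the constants $C,c$ that occur. In $U_t$ replace each $\xi(u)$ by its formal Taylor polynomial of degree $m$ at $t$. This gives a field $\Xi_t$ as in subsection \ref{s:fields}. By Lemma \ref{l:U}, for large $\La$ each coefficient $s[b]$ of weight $w$ satisfies
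\[
|s[b]|\ls\eps^w,\qquad \eps=\La^{-c_2/\ln r},
\]
where $c_2>0$ does not depend on $r$ or $m$. Choose an even $r\gs N+4$ with $c_2r/\ln r\gs N+2$. Next choose $m$ with $m\min\Theta\gs4(N+r+3)$. Finally put $P=\La^\iota$, with $\iota>0$ so small that the finitely many powers $P^{C_*}$ below, and their $r$th powers, are at most $\min\{\eps^{-1},h^{-\theta/8}\}$.

\emph{2. The mean.} On the support of $W_p$, the blocks containing the $t_i$ are at least $P^{-C_*}$ apart. Consider the diagrams for $\E\prod_{i\ls p} U_{t_i}$ with vertex degrees $l_i$, and let $\ell=\sum l_i\ls r(2q+1)$. There are at most $\ell^{\ell/2}$ of them, each bounded by $C^{qp}h^{\theta(\ell-p)/2}P^{C_*\ell}$. If some $l_i>m$, then $\ell-p\gs m$. All such diagrams together therefore contribute at most $\La^{r+1}h^{m\theta/4}$ to $\E T$. In the other diagrams the Taylor replacement changes $\E T$ by at most $\La^{r+1}h^{m+1}$. Hence
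\[
\E T=\Phi(\theta,s)+O(\La^{-N-2}).
\]
All weights are even, so Theorem \ref{t:cancel} gives
$\Phi(\vt,s)=O(P^{C_*}\eps^{r+2})+O(\La^{-N-2})=O(\La^{-N-2})$. For $s=0$, the expectation $\E_\theta[\Xi_{t_1}\cdots\Xi_{t_p}]$ is the sum over pairings of $\prod(R_\theta-R_\vt)$. Thus $\partial_\theta\Phi(\vt,0)=1$, and $\partial_\theta\Phi=1+O(P^{C_*}(\eps^2+h))=1+o(1)$ between $\vt$ and $\theta$. Consequently
\[
\E T=(1+o(1))(\theta-\vt)+O(\La^{-N-2}).
\]

\emph{3. Moments.} We claim that $\|\int e(t)U_t\,dt\|_{r^2}\ls C_*$ whenever $|e|\ls1$, the integral being over the bounded interval in use. Write $U_I=(\int\nu_{I,1})\,h^{-1}\!\int_I\xi+U_I'$. The first part contributes a Gaussian variable of bounded variance. The first kernel of $U'_I$ has integral zero, and the other kernels have order at least three. So Lemma \ref{l:U} gives
\[
|\E U'_IU'_{I'}|\ls C^qh^{-\theta}\big(1+\operatorname{dist}(I,I')/h\big)^{-2\theta}.
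\]
Integration yields $\|\int eU'\|_2^2\ls C_*C^qh^c$. Passing to the $L^{r^2}$ norm costs a factor $r^{2q+1}$, and the claim follows.

Now $T$ is a sum of integrals of admissible kernels against at most $r$ factors $U_{t_i}$. Expand each kernel in a Fourier series. The coefficients have absolute sum at most $P^{C_*}$, so H\"older's inequality gives $\|T\|_r\ls\La$. Let $g_0$ be $T$ clipped to $[-\La^2,\La^2]$, viewed as a function of $Y$. Then $|\E g_0(Y)-\E T|\ls\La^{2-r}$.

\emph{4. Smoothing.} We return to unit cells. The covariance matrix of $Y$ is at least $c$ times the identity. Indeed, identify $w\in\R^L$ with a step function and put $\chi_w=\sum w_k\chi(\cdot-k)$, where $\chi\gs0$ is a smooth bump in $(0,1)$. The spectral representation of fBm and the Cauchy--Schwarz inequality give
\[
c|w|^2\ls\int w\s\chi_w\ls C\|w\cdot Y\|_2\Big(\int|\widehat\chi_w(\lambda)|^2|\lambda|^{2H-1}d\lambda\Big)^{1/2}\ls C\|w\cdot Y\|_2\,|w| .
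\]
Let $\mathsf P_t$ be the heat semigroup on $\R^L$. It follows that the $r$th derivative of $t\mapsto\E\,\mathsf P_tg_0(Y)$ is at most $C_*\La^2L^r$. Put
\[
g=\sum_{i=1}^r(-1)^{i-1}\binom ri\mathsf P_{i\tau}g_0,\qquad\tau=\La^{-4}.
\]
Then $|\E g(Y)-\E g_0(Y)|\ls C_*\La^2(L\tau)^r\ls C_*\La^{2-r}$. The function $g$ is even, and its derivatives up to order four are at most $C_*\La^2\tau^{-2}\ls\La^{11}$.
\end{proof}

\subsection{Adapted coefficients}

Conditioning on the past freezes an adapted coefficient, but by long memory it also changes the law of the noise. The next lemma controls both effects over all time lags.

\begin{lem}\label{l:avg}
Let $Z$ belong to $\mathcal P(H,\gamma,K')$, with $H\in\mathbb H$ and $\gamma>1-H_-$. Let $L\ls n/4$, $J=\lfloor n/L\rfloor-1$, and
\[
\mathbf Y_j=n^H\big(Z_{(k+1)/n}-Z_{k/n}\big)_{jL\ls k<(j+1)L}.
\]
Let $g$ be even, with $|g(0)|$ and all partial derivatives of orders one to four bounded by $G$. Then there are random functions $\s_j$ with values in $[1/K',K']$ such that
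\[
\Big\|\frac1J\sum_{j=1}^J\big(g(\mathbf Y_j)-\mathcal M_g(\s_j)\big)\Big\|_2\ls CGL^{C_0}n^{-\kappa}\ln^2n ,
\]
where $C_0$ is an absolute constant and $C=C(\mathbb H,\gamma,K')$.
\end{lem}

\begin{proof}
We may assume $\gamma\ls1$. The sign $\lesssim$ hides a factor $CGL^{C_0}$. Rescale time so that the cells have unit length; the drift is then multiplied by $n^{-\theta/2}$. Let $\G_i$ be the $\s$-field at the start of the $i$th window. For $i<j$ let $\mathbf Y^i_j$ be the vector $\mathbf Y_j$ with $(\s,\mu)$ replaced by their conditional expectations given $\G_i$. Let $\s_j^i$ be $\E(\s\mid\G_i)$ on the $j$th window, and put
\[
F^i_j=g(\mathbf Y^i_j)-\mathcal M_g(\s^i_j).
\]
We take $\s_j=\s_j^{j-1}$ and $F_j=F_j^{j-1}$. By \eqref{class}, \eqref{Lp} and \eqref{sew}, $\|g(\mathbf Y_j)-g(\mathbf Y_j^{j-1})\|_2\lesssim n^{-\gamma}$. It remains to bound the average of the $F_j$.

Let $\Psi(v,\Sigma)$ be the mean of $g$ under $\mathcal N(v,\Sigma)$. By \eqref{cond},
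\[
\E(F^i_j\mid\G_i)=\Psi(v,\Sigma-\Sigma')-\Psi(0,\Sigma).
\]
Here $v$ is the conditional mean, and $\Sigma,\Sigma'$ come from the two terms in \eqref{cond}. With $l=j-i\ls n$ we have $\|v\|_6\lesssim l^{-\theta/2}$ and $|\Sigma'|\lesssim l^{-\theta}$. Both $\Psi$ and $\partial_\Sigma\Psi=\frac12\partial_v^2\Psi$ are even in $v$. Therefore $|\partial_v\Psi|\lesssim|v|$, and the values of each of them at $(v,\Sigma-\Sigma')$ and $(0,\Sigma)$ differ by $\lesssim|v|^2+|\Sigma'|$. In particular,
\begin{equation}\label{lag1}
\|\E(F^i_j\mid\G_i)\|_2\lesssim l^{-\theta}.
\end{equation}

Let $i'<i$ and $\omega=((j-i')/n)^\gamma$. Still conditioning on $\G_i$, interpolate linearly between the coefficients of $\mathbf Y_j^{i'}$ and those of $\mathbf Y^i_j$. The derivatives along this segment satisfy
\[
\|\dot v\|_6\lesssim l^{-\theta/2}\omega,\qquad\|\dot\Sigma\|_6\lesssim\omega,\qquad\|\dot\Sigma'\|_6\lesssim l^{-\theta}\omega .
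\]
The derivative of $\Psi(v,\Sigma-\Sigma')-\Psi(0,\Sigma)$ is
$\lesssim|v||\dot v|+(|v|^2+|\Sigma'|)|\dot\Sigma|+|\dot\Sigma'|$. Hence
\begin{equation}\label{lag2}
\|\E(F^i_j-F^{i'}_j\mid\G_i)\|_2\lesssim l^{-\theta}\omega .
\end{equation}
Telescoping over dyadic lags, \eqref{lag1} and \eqref{lag2} give, for $1\ls l\ls j$,
\[
\|\E(F_j\mid\G_{j-l})\|_2\lesssim l^{-\theta}+\sum_{2^k\ls l}2^{-k\theta}(2^k/n)^\gamma\lesssim l^{-\kappa}\ln n .
\]

Finally write
\[
F_j=\big[F_j-\E(F_j\mid\G_{j-1})\big]+\sum_{k\gs0}\big[\E(F_j\mid\G_{(j-2^k)_+})-\E(F_j\mid\G_{(j-2^{k+1})_+})\big]+\E(F_j\mid\G_0).
\]
The first brackets have norm $\lesssim1$ and are orthogonal for indices at least $2$ apart. For fixed $k$, the second brackets are orthogonal for indices at least $2^k$ apart. Since $\kappa\ls1/2$, the average of the $F_j$ has norm
\[
\lesssim\ln n\,\Big(\sum_{2^k\ls J}(2^k/J)^{1/2}2^{-k\kappa}+\frac1J\sum_{j\ls J}j^{-\kappa}\Big)\lesssim n^{-\kappa}\ln^2n .\qedhere
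\]
\end{proof}

\section{Proofs of the main Theorems}

\subsection{Proof of Theorem \ref{t:main}(a)}

We may assume that $\eta$ is small. Let $\Theta$ contain $2-2\mathbb H$ in its interior.

\emph{1. A first approximation.} Put $Q_n=n^{-1}\sum_k|Z_{(k+1)/n}-Z_{k/n}|$. Apply Lemma \ref{l:avg} with $L=1$ and $g(y)=\sqrt{1+y^2}-1$. We have $g\ls|y|\ls g+1$, and $\mathcal M_g$ lies between two positive constants. So does $n^HQ_n$, with probability tending to one uniformly. Let $\widetilde\theta$ be the projection of $2+2\ln Q_n/\ln n$ onto $2-2\mathbb H$. On this event $|\widetilde\theta-\theta|\ls C_1/\ln n$, where $C_1=C_1(\mathbb H,K)$.

\emph{2. The estimator.} Use Proposition \ref{p:g} with $K'=Ke^{2C_1}$ and $N\gs2(11+3C_0)/\eta$. Let $i_0$ be the largest integer with $2^{-i_0}\gs2C_1/\ln n$, and let $\vt_{i_0}$ be a point of $2^{-i_0}\mathbb Z$ nearest to $\widetilde\theta$. Put $\La_i=\min\{2^i,\lfloor n^{1/N}\rfloor\}$. Let $\bar g_i(\vt)$ be the average of $g_{\vt,\La_i}$ over the windows of Lemma \ref{l:avg}, computed from the increments of $Z$ multiplied by $n^{1-\vt/2}$. Define $\vt_{i+1}$ as a point of
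\[
\vt_i+\{0,\pm2^{-i-1},\pm2^{-i}\}
\]
nearest to $\vt_i+\bar g_i(\vt_i)$. Stop at the first $i$ with $2^i\gs n$, and set $\widehat H_n=1-\vt_i/2$.

\emph{3. Its error.} Let $i_1$ be the least integer with $2^{-i_1}\ls n^{-\kappa+\eta}/2$. For $i_0\ls i<i_1$ there are at most three points $\vt\in2^{-i}\mathbb Z$ with $|\vt-\theta|\ls2^{-i}$. For each of them, $n^{(\theta-\vt)/2}Z$ belongs to $\mathcal P(H,\gamma,K')$. Proposition \ref{p:g} and Lemma \ref{l:avg} give
\[
|\bar g_i(\vt)-(\theta-\vt)|\ls2^{-i-3}+\La_i^{-N}+|\mathcal R|,\qquad\|\mathcal R\|_2\ls Cn^{-\kappa+\eta/2}\ln^2n .
\]
For large $n$ we have $\La_i^{-N}\ls2^{-i-4}$. By Chebyshev's inequality, outside an event of probability $O(n^{-\eta}\ln^5n)$, the left-hand side is at most $2^{-i-2}$ for all these pairs $(i,\vt)$. Induction then gives $|\vt_i-\theta|\ls2^{-i}$ for $i_0\ls i\ls i_1$. The later steps move the estimate by at most $2\cdot2^{-i_1}$ in total. Hence $|\widehat H_n-H|\ls\frac32\,2^{-i_1}\ls n^{-\kappa+\eta}$.\qed

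\subsection{Proof of Theorem \ref{t:imit}}

By self-similarity we work on $[0,n]$ with unit cells, and write $B=B^H$.

\emph{1. A predictable correction.} By \eqref{spec}, $\ln f_H$ is integrable. So $(\zeta_k)$ is a one-sided moving average of its innovations $(e_k)$, whose transfer function is the outer function with modulus $(2\pi f_H)^{1/2}$. Let $(\zeta'_k)$ be the corresponding moving average of the same innovations for $f_{H+\delta}$. It is a fractional Gaussian noise of index $H+\delta$.

The ratio of the transfer functions is $e^{u+i\tilde u}$, where $u=\frac12\ln(f_{H+\delta}/f_H)$ and $\tilde u$ is the conjugate function. By \eqref{spec}, $|u|\ls|\delta|(C+|\ln|\lambda||)$. The theorem of M.~Riesz gives $\|\tilde u\|_{L^p}\ls C_p|\delta|$ for all finite $p$. Since $f_H\in L^{p'}$ for some $p'>1$, for small $\delta$ we get
\[
\E(\zeta'_k-\zeta_k)^2\ls\int f_H\,\big(|u|e^{|u|}+|\tilde u|\big)^2d\lambda\ls C\delta^2 .
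\]
The coefficients of $e_k$ in $\zeta'_k$ and $\zeta_k$ have ratio $a=\exp(\frac1{2\pi}\int u)=1+O(\delta)$. Thus $\varrho_k=\zeta'_k-a\zeta_k$ involves only $e_j$ with $j<k$. It is Gaussian and $\F_k$-measurable, and $\|\varrho_k\|_p\ls C_p|\delta|$.

\emph{2. Steering.} We construct an adapted process $w$ on $[0,1]$ with $w_0=w_1=0$ and $\int_0^1w\,dB=1$, whose $\gamma$-H\"older norm has all moments. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero outside $(-1,1)$. Put $t_i=1-2^{-i}$ and
\[
\varphi_i(x)=\prod_{l=0}^i\chi\big(4^l(x-B_{t_l})\big).
\]
The process equal to $\varphi_i(B_t)$ on $[t_i,t_{i+1}]$ starts from $1$. Let $\tau$ be its first zero. Put $w_t=-\varphi_i'(B_t)$ for $t\in[t_i,t_{i+1}]$ with $t<\tau$, and $w_t=0$ for $t\gs\tau$. The process $w$ is continuous at $t_i$, because $\varphi_i=\varphi_{i-1}$ near $B_{t_i}$. It is continuous at $\tau$, because the derivative of $\varphi_i\gs0$ vanishes at its zeros.

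If $\tau>t_{i+1}$, then $|B_t-B_{t_i}|<4^{-i}$ on $[t_i,t_{i+1}]$. Look at $k$ equally spaced times in this interval. Self-similarity and the boundedness of their Gaussian density give $\pr(\tau>t_{i+1})\ls C_k2^{-ik}$ for every $k$. Hence $\tau<1$ almost surely, and the chain rule for Riemann--Stieltjes integrals gives $\int_0^1w\,dB=1$. On $\{\tau\ls t_{i+1}\}$ the $\gamma$-H\"older norm of $w$ is at most $C16^i$ times that of $B$. So it has all moments.

\emph{3. Conclusion.} Let $w^{(k)}$ be the same construction on $[k,k+1]$, and put $\s_t=a+\varrho_kw^{(k)}_t$ there. Then
\[
\int_k^{k+1}\s\,dB=a\zeta_k+\varrho_k=\zeta'_k .
\]
The process $\s$ equals $a$ at the integers. On each cell, the H\"older norm of $\s-1$ is $O(\delta)$ in every $L^p$. Rescaling to $[0,1]$ gives all the assertions.\qed

\subsection{Proof of Theorem \ref{t:main}(b)}\label{s:lower}

It suffices to give two models with indices $H$ and $H+\delta_n$ whose observations are at total variation distance at most $1/4$. The second model will have $\mu=0$ and a constant $\s$ tending to $1$.

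\emph{1. The exponent $\gamma<1/2$.} Let $\delta=cn^{-\gamma}$ and $\mu=0$. Take $\s$ from Theorem \ref{t:imit} and clip it to $[1/2,2]$. For small $c$ this model lies in $\mathcal C(H,\gamma,K)\subset\mathcal P(H,\gamma,K)$. Clipping changes the path with probability at most $C_pn\delta^p$, which tends to zero for $p>1/\gamma$. So the distance to the model with index $H+\delta$ and $\s=n^\delta$ tends to zero.

\emph{2. The exponent $1/2$.} Let $\delta=cn^{-1/2}$ and $\mu=0$. Compare index $H$ and $\s=1$ with index $H+\delta$ and $\s=n^\delta$. After multiplication by $n^H$, the increments are the two standard fractional noises of subsection 3.1.

\emph{3. The exponent $2-2H$.} Let $\delta=cn^{2H-2}$. By \eqref{spec}, $e^{C\delta}f_{H+\delta}-f_H\gs0$ for a suitable $C$. Let $(\omega_k)$ be a centered Gaussian sequence with this spectral density, $\F_0$-measurable and independent of $\mathbb W$. Its variance is $e^{C\delta}-1$. Put $\s=1$ and $\mu_t=n^{1-H}\omega_{\lfloor nt\rfloor}$. Then \eqref{class} holds for small $c$. The observations have exactly the law obtained with index $H+\delta$, zero drift and $\s=e^{C\delta/2}n^\delta$.\qed

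\subsection{Proof of Theorem \ref{t:holder}}

In the class $\mathcal C$, subsection \ref{s:int} shows that the second differences satisfy
\[
\big\|\Delta^{(2)}Z_{k/n}-\s_{(k-1)/n}\Delta^{(2)}B^H_{k/n}\big\|_6\ls Cn^{-H-\gamma}.
\]
Put $\upsilon_k=n^{2H}(\Delta^{(2)}B^H_{k/n})^2/(4-2^{2H})-1$. The correlations of the second differences are $O(|k|^{2H-4})$, so a sum of $l$ consecutive $\upsilon_k$ has $L^2$ norm at most $C\sqrt l$. Approximate $\s^2$ successively by its values at the left ends of blocks of $2^i$ cells. The Cauchy--Schwarz inequality gives
\[
\E\Big|\frac1n\sum_k\s^2_{(k-1)/n}\upsilon_k\Big|\ls Cn^{-1/2}+C\sum_{2^i\ls n}(2^i/n)^\gamma2^{-i/2}\ls Cn^{-\gamma}.
\]
Thus $n^{2H-1}V_n/(4-2^{2H})=\int_0^1\s_t^2dt+O(n^{-\gamma})$ in $L^1$. Since $\int_0^1\s_t^2dt\gs K^{-2}$, both upper bounds follow.

For the lower bounds use the first pair of models in subsection \ref{s:lower}. The integral $\int_0^1\s_t^2dt$ equals $1+O_{\pr}(\delta)$ in one of them and $n^{2\delta}\gs1+2\delta\ln n$ in the other.\qed

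\section*{Appendix}

\subsection*{Auxiliary results}

Here $R=R_\vt$, and all bounds are uniform in $\vt\in\Theta$. Every functional below can be written as a sum of integrals of smooth kernels against products of the undifferentiated functions $s[b]$. By bounded convergence we may therefore assume that $s$ is smooth.

Write $s_a=s[a]$. A \emph{star} with center $x$ and set of leaves $J$ has the value
\[
\Gamma_x(J)=\sum_bs[b](x)\prod_{y\in J}R^{(b_y)}(x-y).
\]
Put $D(x,y)=\Gamma_x(\{y\})+\Gamma_y(\{x\})$. With $(\vt)_a$ denoting the rising factorial,
\[
D(x,y)=\frac{|y-x|^{-\vt}}{(y-x)^m}\,E(x,y),\qquad
E(x,y)=\sum_{a=0}^m(\vt)_a\big(s_a(x)+(-1)^as_a(y)\big)(y-x)^{m-a}.
\]
Lagrange interpolation in $y$ at distinct points $y_0,\dots,y_m$ gives
\begin{equation}\label{interp}
(\vt)_as_a(x)=\sum_{i=0}^m\lambda_{ai}(x)\Big[E(x,y_i)-\sum_{b=0}^m(-1)^b(\vt)_bs_b(y_i)(y_i-x)^{m-b}\Big],
\end{equation}
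where the $\lambda_{ai}$ are polynomials of degree at most $m$. The part not involving $E$ is a polynomial in $x$ of degree at most $2m$.

The first lemma recovers high derivatives of $s_a$ from $D$, using a kernel with arbitrarily many vanishing moments.

\begin{lem}\label{l:pair}
Let $a\ls m$ and $2m<d<M$. There are smooth compactly supported functions $\psi(x)$ and $A(x,y)$, the latter supported in a product of two disjoint compact intervals, such that
\begin{itemize}
\item[\rm(i)] $A$ has vanishing moments of all orders below $M$ in each variable separately;
\item[\rm(ii)] $\iint AD=\int\psi s_a$ for all $s$;
\item[\rm(iii)] $\int\psi f=f^{(d)}(0)$ for polynomials $f$ of degree below $M$.
\end{itemize}
Their supports and derivatives are bounded uniformly in $\vt$.
\end{lem}

\begin{proof}
Let $\Box=\Delta_x^M\Delta_y^M$, where $\Delta$ is the unit difference. Note that $\Box E=0$. We claim that, for large $n_0$, any function $E$ on $\{-n_0,\dots,0\}\times\{1,\dots,4M\}$ with
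\[
\Box E=0,\qquad \Box\big((y-x)^{-\vt-m}E\big)=0
\]
is zero. These two equations mean that $E=\sum_{l<M}f_l(x)y^l+p(x,y)$ and
\begin{equation}\label{grid}
(y-x)^{-\vt-m}\Big(\sum_{l<M}f_l(x)y^l+p(x,y)\Big)=\sum_{l<M}\tilde f_l(x)y^l+\tilde p(x,y),
\end{equation}
where $p,\tilde p$ are polynomials in $x$ of degree below $M$. Distinct real powers of $y-x$ form a Chebyshev system. Hence, for fixed $x$, any $2M$ of the equations \eqref{grid} determine the $f_l(x)$ and $\tilde f_l(x)$.

First let $n_0=\infty$. Fix $y_*$, solve for $f_l,\tilde f_l$ by Cramer's rule from $2M$ other values of $y$, and substitute into the equation for $y_*$. After multiplying by the determinant we get
\[
(y_*-x)^{-\vt-m}e(x)=\tilde e(x),\qquad x=0,-1,\dots
\]
Here $e(x)$ is a non-zero multiple of $E(x,y_*)$, and $e,\tilde e$ are polynomials in $x$ and $(y-x)^{-\vt-m}$, $y\ne y_*$. Near $-\infty$ both sides are convergent series in real powers of $|x|$ with exponents decreasing to $-\infty$. So they agree for all $x\ls0$. Continue analytically through the upper half-plane to $y_*$. There $e$ and $\tilde e$ are holomorphic, while $(y_*-x)^{-\vt-m}$ branches. Therefore $e=0$, and so $E=0$.

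The pairs $(p,\tilde p)$ for which \eqref{grid} is solvable down to $x=-n_0$ form a decreasing chain of subspaces of a finite-dimensional space. Thus, for large $n_0$, every solution extends to the infinite grid. This proves the claim.

Injectivity persists for nearby $\vt$, with a continuous left inverse, and we cover $\Theta$ by finitely many such neighborhoods. So the grid values of our function $E$ are bounded linear combinations of the values of $\Box D$. By \eqref{interp}, the same holds for $\Delta^{2m+1}s_a(-2m-1)$. This gives (i) and (ii) with discrete measures in place of $A$ and $\psi$.

Replacing $s_b(x)$ by $\lambda^{-b}s_b(v+\lambda x)$ for all $b$ changes $D(x,y)$ into $\lambda^\vt D(v+\lambda x,v+\lambda y)$. Average the resulting identities over $(v,\lambda)$ near $(0,1)$ with a smooth density. Both kernels become smooth, and the first non-zero moment of $\psi$ has order $2m+1$. Applying a suitable polynomial in $\partial_x+\partial_y$ to $A$, and the same polynomial in $\partial_x$ to $\psi$, gives (iii).
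\end{proof}

Consider distinct points $t=(t_1,\dots,t_j)$ and $y=(y_1,\dots,y_u)$ in a fixed order on the line. Let $G$ be a graph on them in which every edge contains a $y$-point. An \emph{elementary function of type $G$} is $\prod_{\{x,x'\}\in G}|x-x'|^{-\vt}$ times a polynomial in $\vt$, the points, and the reciprocals of their differences. Differentiation preserves the type. For fixed $(\vt,t)$, non-zero functions of different types are linearly independent, since they have different monodromy around the hyperplanes $x=x'$.

\begin{lem}\label{l:extr}
Let $f_1,\dots,f_k$ be elementary functions that are linearly independent in $y$ for every $(\vt,t)$. There are differential operators $\mathcal E_l$ in $y$ such that $\mathcal E_lf_{l'}=\delta_{ll'}$ and multiplication by any of their coefficients preserves admissibility.
\end{lem}

\begin{proof}
Form the infinite matrix $(\partial_y^\nu f_l)_{\nu,l}$. Remove the fractional powers from each column, and clear the denominators in each row with a power of the product $\mathsf V$ of all differences. The result is a polynomial matrix. By analyticity it has rank $k$ at every configuration and every $\vt$. By Hilbert's basis theorem, applied to its maximal minors, some finite set of rows $\mathsf A$ already has this property. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\det(\mathsf A^\top\mathsf A)\gs c|\mathsf V|^C$ on bounded sets. The left inverse $(\mathsf A^\top\mathsf A)^{-1}\mathsf A^\top$ now gives the operators.
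\end{proof}

For a finite set $B$ of points, let $\mathcal K(B)$ be the sum, over all ways of dividing $B$ into stars with chosen centers, of the product of their values. The next proposition shows that the individual products can be separated from this sum.

Fix $r$ and put $d_j=2mr(r-j)+2m+1$. A \emph{term of rank $j$} is the integral of an admissible kernel against a product of factors in disjoint sets of variables, of total weight $r$. Exactly $j$ factors are derivatives $s[b]^{(d_j)}(t)$. Every other factor is either $D(y,y')$ or $s[b](y)$ with $b$ of length at least three. Surplus derivatives of any factor can be moved onto the kernel by integration by parts.

\begin{prop}\label{p:sep}
Every term of any rank equals $\int W\mathcal K$, for an admissible kernel $W$ in $r$ variables, up to a negligible functional.
\end{prop}

\begin{proof}
There are no terms of rank above $r/2$. We use downward induction on $j$, and may discard terms of higher rank. Put $d=d_j-mr=d_{j+1}+mr$.

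\emph{1. Rewriting the term.} Define
\[
\Gamma^a_t(J)=\sum_bs[a,b](t)\prod_{y\in J}R^{(b_y)}(t-y).
\]
For $c\in\{0,\dots,m\}^J$, let $u[a,c](t)$ be the coefficient of $\prod R^{(c_y)}(t-y)$ in $\partial_t^d\Gamma^a_t(J)$, and write $|c|=\sum c_y\ls mr$. Leibniz's rule gives
\[
u[a,c]=s[a,c]^{(d)}+\sum_{b\ls c,\ b\ne c}C_{b,c}\,s[a,b]^{(d-|c|+|b|)}.
\]
So $u[a,c]$ contains only derivatives of order at least $d_{j+1}$. Differentiating $|c|$ times gives a triangular system for the functions $s[a,c]^{(d+|c|)}$. Hence $s[a,b]^{(d_j)}$ is a combination of derivatives of the $u[a,c]$, $c\ls b$.

Each factor $s[b](y)$ of length at least three is an integral of $\Gamma_y(J)$ over new leaves in disjoint intervals to the right of all other variables. Indeed, the functions $R^{(a)}(y-\cdot)$, $a\ls m$, have smooth dual functions on each such interval. For each factor $u[a,c]$ we also add dummy variables, one for each entry of $c$, with bumps of integral one. It thus suffices to treat
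\[
\int k(t,y)\,\Pi(t,y)\,dt\,dy,\qquad\Pi=\prod_{i=1}^ju[a_i,c_i](t_i)\prod_e\Gamma(e).
\]
Here each $\Gamma(e)$ is a function $D$ or a star with at least three leaves, and there are $r-2j$ variables $y$. Splitting $k$, we may fix the order of the points.

\emph{2. Separating the product.} Put
\[
\mathcal K^a(t,y)=\sum_{J_1,\dots,J_j}\ \prod_{i=1}^j\partial_{t_i}^d\Gamma_{t_i}^{a_i}(J_i)\cdot\mathcal K\Big(y\setminus\bigcup_iJ_i\Big),
\]
where the sum is over disjoint sets of $y$-points. We call the points of $J_i$ \emph{attached} to $t_i$.

For a single variable $y$, let $\mathcal L_yf$ be the Wronskian of $f$ and the functions $R^{(c)}(t_i-y)$, $i\ls j$, $m<c\ls m+d$, with the fractional powers of the latter removed. The analytic solutions of $\mathcal L_yf=0$ are exactly the linear combinations of these functions. The operators $\mathcal L_y$ commute and preserve types. Their product $\mathcal L$ annihilates every summand of $\mathcal K^a$ containing some $R^{(c)}(t_i-y)$ with $c>m$. Delete these summands and call the rest $\mathcal K^a_0$.

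Suppose for the moment that, near each $y$-point, all $s[b]$ are polynomials of degree below $d_{j+1}$. Different polynomials are allowed at different points. Then $\mathcal K_0^a(t,\cdot)$ lies in the finite-dimensional space $\mathcal V$ with basis
\[
\prod_{y\text{ attached}}R^{(c_y)}(t_{i(y)}-y)\ \cdot\ p\prod_{\{y,y'\}\in G}\frac{|y-y'|^{-\vt}}{(y-y')^m}.
\]
Here $c_y\ls m$, $G$ is a graph without isolated vertices on the unattached points, and $p$ is a monomial of bounded degree in those points.

The operator $\mathcal L$ is injective on $\mathcal V$. It is enough to check this for each type. If $y$ is unattached, a non-zero function of that type branches at another $y$-point, so $\mathcal L_y$ does not annihilate it. If $y$ is attached to $t_i$, then $\mathcal L_y$ is injective on the span of $R^{(c)}(t_i-y)$, $c\ls m$.

The product $\Pi$ is obtained from $\mathcal K_0^a\in\mathcal V$ by a linear map: keep the basis elements with the prescribed attachments, indices $c_y$ and graph, and drop their first product. The graph determines every center, except for two-point stars, whose two orientations add up to $D$. Apply Lemma \ref{l:extr} to the images of the basis under $\mathcal L$. We obtain an operator $\mathcal E$ with $\mathcal E\mathcal L\mathcal K^a=\Pi$ for all such polynomial data.

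For general $s$, the difference $\Pi-\mathcal E\mathcal L\mathcal K^a$ is a combination of products of $j$ factors $u$ and derivatives of factors $\Gamma(e)$. At a given configuration it vanishes when $s$ is replaced, near each $y$-point, by its Taylor polynomial $\bar s$ of degree $d_{j+1}-1$. Each $\Gamma(e)$ is linear in $s$. Substitute $\bar s=s-(s-\bar s)$ and expand. The difference becomes a sum of products in which at least one $\Gamma(e)$ is evaluated at $s-\bar s$. Such a factor involves only derivatives of $s$ of order at least $d_{j+1}$. Hence, up to terms of higher rank,
\[
\int k\,\Pi=\int k_1\mathcal K^a,\qquad k_1=\mathcal L^*\mathcal E^*k,
\]
and $k_1$ is admissible.

\emph{3. Replacing each $t_i$ by two close points.} Let $C$ be an admissibility constant of $k_1$, and put $\rho=P^{-C-1}$. Take $A_a,\psi_a$ from Lemma \ref{l:pair}, with $M=M(P)\to\infty$ so slowly that all constants depending on $M$ below are at most $\ln P$. Define the admissible kernel
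\[
W(x,x',y)=\int k_1(t,y)\prod_{i=1}^j\rho^{\vt+a_i-d-2}A_{a_i}\Big(\frac{x_i-t_i}\rho,\frac{x'_i-t_i}\rho\Big)\,dt .
\]
In a summand of $\mathcal K(x,x',y)$, each pair $(x_i,x_i')$ is in one of three situations.

(a) One of its points is a leaf of a center outside the pair. The summand is then smooth in this variable on the scale $P^{-C}$. By (i) and Taylor's formula, its contribution is negligible.

(b) One point is a leaf of the other. For a given set $J_i$ of further leaves, the two orientations add up to $D(x_i,x_i')$ with each $s_a$ replaced by $\Gamma^a_{\cdot}(J_i)$. By (ii), the integral over the pair equals $\rho^{-d}\int\psi_{a_i}(z)\Gamma^{a_i}_{t_i+\rho z}(J_i)\,dz$. Move this convolution onto $k_1$ and use (iii). Up to a negligible error, it may be replaced by $\partial_{t_i}^d\Gamma^{a_i}_{t_i}(J_i)$.

(c) Both points are centers.

The summands with every pair in situation (b) give $\int k_1\mathcal K^a$. It remains to consider those with no pair in (a) and at least one in (c). Since $k_1=\mathcal L^*\mathcal E^*k$, their pairs of type (b) again contribute only factors $u[a_i,c]$ with all $c_y\ls m$. For a pair of type (c), expand the factors $R^{(b)}(x_i-y)$ and $R^{(b)}(x_i'-y)$ around $t_i$ to total order $\lfloor M/2\rfloor$. The remainder is negligible. By (i), the product of $A_{a_i}$ and this polynomial is $\partial_x^{d_{j+1}}\partial_{x'}^{d_{j+1}}$ of a smooth function supported in the same product of intervals. Such a pair therefore yields two derivative factors. All these summands are thus terms of rank above $j$.
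\end{proof}

\subsection*{Proof of Theorem \ref{t:cancel}}

For a set $B$ of distinct points,
\[
\E_\vt\Big[\prod_{t\in B}\Xi_t\Big]=\sum_{B'\subset B}\E_\vt\Big(\prod_{t\in B'}S_t\cdot:\!\!\prod_{t\in B\setminus B'}\!\!\xi(t)\!:\Big).
\]
The weight of a diagram here is $|B|$ plus twice the number of lines joining two factors $S_t$. So the least weight is $|B|$, and the part of that weight is $\mathcal K(B)$.

We use induction on $r$, for all $m$ at once. For $r=2$ take a bump $\chi\gs0$ supported in $\{x<y\}$, and put
\[
W_2=c\,(y-x)^{\vt+m}\,\partial_x^{m+1}\partial_y^{m+1}\chi .
\]
Then $\Phi_2=\iint W_2D=0$, because $\partial_x^{m+1}\partial_y^{m+1}E=0$. The derivative of $z^m\ln z$ of order $2m+2$ has no zero on $(0,\infty)$, so $c$ can be chosen to give the normalization.

Let $r\gs4$, and let $\Phi$ be formed from the kernels $W_2,\dots,W_{r-2}$ constructed for order $2m$. Adding $W_r$ leaves the lower weights unchanged and adds $\int W_r\mathcal K$ to $\Phi_r$. By Proposition \ref{p:sep}, it suffices to show that, on perturbations of order $m$, $\Phi_r$ is a sum of terms of rank zero and a negligible functional. Now $\Phi_r$ is a sum of integrals of admissible kernels against products of the $s[b]$ at distinct points. So we must replace the factors $s_a$ by factors $D$. The obstacle is the kernel of the map $s\mapsto D$.

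\emph{1. Invariance.} Let $\mathfrak g$ be the space of families $q=(q_a)_{a\ls m}$ of polynomials of degree at most $2m$ whose function $D$ is identically zero. For $q\in\mathfrak g$, replace $\xi$ by $\xi+\epsilon\sum q_a\xi^{(a)}$ in all diagrams. The covariance at distinct points and its derivatives change only by $O(\epsilon^2)$. On the other hand, $s$ changes into $s+\epsilon(q+\delta_qs)+O(\epsilon^2)$. Here $\delta_qs$ is linear in $s$, involves no derivatives of $s$, preserves weights, and has order $2m$. Comparing weights, we obtain for the directional derivatives
\[
\Phi_r'(s)\,q=-\Phi'_{r-2}(s)\,\delta_qs .
\]
The right-hand side is negligible for bounded $q$, by the induction hypothesis and polarization.

Split $\Phi_r$ according to its degree $e$ in $s^1=(s_a)_{a\ls m}$. Write the part of degree $e\gs1$ as $\mathcal B(s^1,\dots,s^1)$, with $\mathcal B$ symmetric and multilinear and the other coefficients held fixed. By polarization, $\mathcal B$ is negligible as soon as one argument is a bounded element of $\mathfrak g$.

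\emph{2. Removing the component in $\mathfrak g$.} Let $F$ be a set of $4m+3$ points to the right of all supports. Suppose that $D$ vanishes at all pairs of distinct points of $F$. Use \eqref{interp} with two disjoint sets of $m+1$ nodes from $F$. The two resulting polynomials agree at $2m+1$ points, so each $s_a$ coincides on $F$ with one polynomial of degree at most $2m$. The function $E$ of these polynomials has degree at most $3m$ in each variable and vanishes off the diagonal of $F\times F$. Hence it is zero, and $s^1|_F$ comes from $\mathfrak g$.

It follows that there is a linear map $\mathsf Q$ from the values on $F$ to $\mathfrak g$ such that $(s^1-\mathsf Qs^1)|_F$ is a linear function of the values of $D$ on $F\times F$. In the variables $(\vt)_as_a$, this map can be chosen independent of $\vt$. Apply \eqref{interp} to $s^1-\mathsf Qs^1$, which has the same $D$ as $s^1$. We find that $(s^1-\mathsf Qs^1)_a(t)$ is a combination of the values $D(t,y)$ and $D(y,y')$, $y,y'\in F$, with coefficients smooth in $t$. Averaging over affine images of $F$, as in Lemma \ref{l:pair}, turns this combination into integrals against smooth kernels.

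Carry out this construction in $e$ disjoint intervals, obtaining maps $\mathsf Q_1,\dots,\mathsf Q_e$. By step 1, $\mathcal B(s^1,\dots,s^1)$ differs negligibly from
\[
\mathcal B(s^1-\mathsf Q_1s^1,\dots,s^1-\mathsf Q_es^1),
\]
which is a sum of terms of rank zero. The part with $e=0$ is already such a sum.\qed

\begin{thebibliography}{99}\small
\bibitem{BS} J.-M. Bardet, D. Surgailis, Measuring the roughness of random paths by increment ratios, \emph{Bernoulli} 17 (2011).
\bibitem{BL} C. Berzin, J. R. Le\'on, Estimation in models driven by fractional Brownian motion, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008).
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BF} A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, \emph{Ann. Statist.} 46 (2018).
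\bibitem{CL} T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011).
\bibitem{CDM} C. Chong, T. Delerue, F. Mies, Rate-optimal estimation of mixed semimartingales, arXiv:2207.10464.
\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux, J.-M. Loubes, LAN property for some fractional type Brownian motion, \emph{ALEA} 10 (2013).
\bibitem{CNW} J. M. Corcuera, D. Nualart, J. H. C. Woerner, Power variation of some integral fractional processes, \emph{Bernoulli} 12 (2006).
\bibitem{Du} N. T. Dung, Fractional geometric mean-reversion processes, \emph{J. Math. Anal. Appl.} 380 (2011).
\bibitem{FP} D. Feyel, A. de La Pradelle, Curvilinear integrals along enriched paths, \emph{Electron. J. Probab.} 11 (2006).
\bibitem{Ge} M. Gerencs\'er, Regularisation by regular noise, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 11 (2023).
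\bibitem{HL} M. Hairer, X.-M. Li, Averaging dynamics driven by fractional Brownian motion, \emph{Ann. Probab.} 48 (2020).
\bibitem{HNZ} Y. Hu, D. Nualart, H. Zhou, Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter, arXiv:1703.09372.
\bibitem{Ja} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KMe} K. Kubilius, D. Melichov, On comparison of the estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process, arXiv:1607.03166.
\bibitem{KMi} K. Kubilius, Y. Mishura, The rate of convergence of estimate for Hurst index of fractional Brownian motion involved into stochastic differential equation, arXiv:1111.6711.
\bibitem{KS} K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999).
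\bibitem{MSV} Y. Mishura, G. Shevchenko, E. Valkeila, Random variables as pathwise integrals with respect to fractional Brownian motion, \emph{Stochastic Process. Appl.} 123 (2013).
\bibitem{RLTV} J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, \emph{IMS Collections} 2 (2008).
\end{thebibliography}

\end{document}
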